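# The minimum GSB divergence estimator over its whole tuning space: uniform limit theorems and a triple logarithm law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basak and Basu [1] proved that the minimum generalized S-Bregman (GSB) divergence estimator in a discrete model is asymptotically normal, for one fixed triplet of tuning parameters with a finite sandwich variance. We remove both restrictions. For general, possibly misspecified, discrete models we prove a functional central limit theorem indexed by the triplet. For correctly specified count models such as the Poisson and the geometric, we find the limit laws for every admissible triplet, including those with infinite variance. On search regions that reach the boundary of the finite variance zone, the largest squared studentized error minus $2\log\log\log n$ has an explicit Gumbel or mixed Gumbel limit. We also obtain the limit laws under data-driven tuning. The Hong–Kim rule is efficient. On such wide regions the Warwick–Jones rule can be asymptotically equivalent to its pilot while reporting the Cramér–Rao variance.

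***Keywords:*** GSB divergence; discrete model; tuning parameter selection; infinite variance; extreme values.

## 1 Introduction

Minimum divergence methods balance robustness against efficiency through tuning parameters. In applications these are usually found by searching a large region with the same data that give the final estimate. A limit theorem for one preassigned tuning value does not describe the outcome of such a search.

Basak and Basu [1] constructed the three-parameter GSB family from their extended Bregman divergence. It contains the power divergences [2], the density power divergences [3] and the $S$-divergences [4]. Their Theorem 1 gives, in discrete models and under regularity conditions, a consistent and asymptotically normal sequence of roots of the estimating equation. It follows results of Simpson [5] for the Hellinger distance, Lindsay [6] for disparities and Ghosh [7] for $S$-divergences. Roy et al. [8] recently gave the analogue for generalized alpha-beta divergences. All these normality theorems concern a fixed divergence with a finite asymptotic variance.

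The data analyses in [1], however, select the triplet by the rules of Hong and Kim [9], Warwick and Jones [10] and Basak, Basu and Jones [11]. Moreover, the grid explored in [1] contains triplets whose sandwich variance is infinite at the Poisson model itself. Our aim is a limit theory that covers both situations. To our knowledge none was available.

Several ideas that we use come from other problems.

- Gumbel limits for standardized maxima over many scales go back to Darling and Erdős [12]. They arise in mixture testing [13] and, closest in purpose to our work, in the correction for bandwidth search of Armstrong and Kolesár [14].
- Poissonization of infinite urn schemes was developed by Karlin [15].
- Stationary processes with hyperbolic secant covariance are familiar from random polynomials [16].
- The effect of selection by estimated risk on limit laws is studied in [17].

Section 2 sets up the estimator. Section 3 gives the uniform limit theorem, Section 4 treats the whole tuning space, and Section 5 deals with tuning parameter selection. Section 6 has concluding remarks, and the proofs are in the Appendix. The main contributions are as follows.

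1. The conclusion of Theorem 1 of [1] is strengthened to weak convergence of the whole field of estimators, with uniformly consistent variance estimates (Theorem 1).
2. In standard count models, one exponent $\gamma$ determines the behaviour of the global minimizer. Root-$n$ normality holds exactly when $\gamma>1/2$, and we identify what replaces it when $\gamma\le1/2$ (Theorem 2).
3. We find the limit law of the largest studentized error over search regions that reach $\gamma=1/2$ (Theorem 3). This gives intervals that are asymptotically valid after any selection rule.
4. We find the limit laws of the Hong–Kim and Warwick–Jones estimators (Theorem 4).

## 2 The minimum GSB divergence estimator

Let $X_1,\dots,X_n$ be independent with density $g>0$ on $\{0,1,2,\dots\}$, and let $r_n$ be the vector of relative frequencies. The model densities $f_\theta>0$ are indexed by an open set $\Theta\subseteq\mathbb R^p$, are twice continuously differentiable in $\theta$, and have score $u_\theta$.

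For a triplet $\tau=(\alpha,\lambda,\beta)$ put $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. We call $\tau$ *admissible* if $A>0$ and either $\alpha>-1$, or $\alpha=-1$ and $\beta\ne0$. For $A\le0$, empty cells make the divergence undefined [18]. A *tuning set* $K$ is a compact set of admissible triplets with $\alpha>-1$ throughout or $\alpha=-1$ throughout. The minimum and maximum of $A$ on $K$ are denoted by $A_0$ and $A_1$.

The GSB divergence between densities $h$ and $f$ is $D_\tau(h,f)=\sum_x d_\tau(h(x),f(x))$, where
$$
d_\tau(h,f)=\int_{f^A}^{h^A}(h^A-t)\psi''(t)\,dt,\qquad \psi''(t)=\beta^2e^{\beta t}+\frac{1+\alpha}{A^2}\,t^{(1+\alpha)/A-2}.
$$
Put
$$
W_\tau(f)=A^2\beta^2e^{\beta f^A}f^A+(1+\alpha)f^B,\qquad c_{\tau,\theta}(x)=W_\tau(f_\theta(x))u_\theta(x).
$$
The estimating equation of [1] is $\Psi_\tau(\theta;r_n)=0$, with
$$
\Psi_\tau(\theta;h)=\frac1A\sum_x\{h^A(x)-f_\theta^A(x)\}\,c_{\tau,\theta}(x).
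$$
Writing $v^{\otimes2}=vv^T$, define
$$
J_\tau(\theta;h)=-\nabla_\theta\Psi_\tau(\theta;h),\qquad
V_\tau(\theta;h)=\sum_{h(x)>0}h^{2A-1}c_{\tau,\theta}^{\otimes2}-\Big(\sum_xh^Ac_{\tau,\theta}\Big)^{\otimes2}.
$$
At $h=g$ and the best fitting parameter $\theta_\tau$, these are the matrices $J_g$ and $V_g$ of [1]. We call them $J_\tau$ and $V_\tau$, and put $\Sigma_\tau=J_\tau^{-1}V_\tau J_\tau^{-1}$. The estimate $\hat\Sigma_\tau$ is the same expression evaluated at $h=r_n$ and the estimator $\hat\theta_\tau$.

## 3 Asymptotic properties uniformly in the tuning parameters

Fix a tuning set $K$. In the following conditions, suprema are over $\mathcal K=\{(\tau,\theta):\tau\in K,\ |\theta-\theta_\tau|\le\delta\}$ for some $\delta>0$.

**(C1)** The map $\tau\mapsto\theta_\tau$ is continuous, $\Psi_\tau(\theta_\tau;g)=0$, and $J_\tau$ is positive definite.

**(C2)** The function $\sum_xf_\theta^Ac_{\tau,\theta}$ and its $\theta$-derivative are continuous on $\mathcal K$. With $b_1=1/\max(1,A_1)$,
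$$\sum_x\sup\big\{g^A(|c_{\tau,\theta}|+|\nabla_\theta c_{\tau,\theta}|)\big\}^{b_1}<\infty .$$

**(C3)** With $b_2=1/\max(1,A_1-\tfrac12)$, we have $\sum_x\sup|g^{A-1/2}c_{\tau,\theta}|^{b_2}<\infty$.

Let $z_0,z_1,\dots$ be independent standard normal variables, and put
$$
z_x^\circ=z_x-\sqrt{g(x)}\sum_{x'}\sqrt{g(x')}\,z_{x'},\qquad a_\tau=g^{A-1/2}c_{\tau,\theta_\tau},\qquad \mathbb G(\tau)=J_\tau^{-1}\sum_xa_\tau(x)z_x^\circ .
$$

**Theorem 1.** *Assume (C1) and (C2), and take $\delta$ small enough. With probability tending to one, for all $\tau\in K$ the estimating equation has exactly one root $\hat\theta_\tau$ within $\delta$ of $\theta_\tau$. This root is continuous in $\tau$, and $\sup_K|\hat\theta_\tau-\theta_\tau|\to_P0$. If (C3) also holds, then*
$$
\sqrt n(\hat\theta_\tau-\theta_\tau)\Rightarrow\mathbb G(\tau)\ \text{ in } C(K,\mathbb R^p),\qquad \sup_K|\hat\Sigma_\tau-\Sigma_\tau|\to_P0 .
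$$

Since $\mathbb G(\tau)\sim N(0,\Sigma_\tau)$, a one-point set $K$ gives the conclusion of Theorem 1 of [1].

Condition (C3) is a square-root summability condition of the type used in [5–7]. Unlike [7], we need no third derivatives and no bound on $(g/f_\theta)^{A-1}$. Such a bound fails on every neighbourhood of the true Poisson parameter when $A\ne1$.

In the simulations of [1], the model is Poisson and $g$ is a finite Poisson mixture. Both $g$ and $f_\theta$ then have the form $e^{-x\log x+O(x)}$. Hence (C2) always holds there, and (C3) holds if $A>1/4$ and $\alpha>-1/2$ on $K$.

## 4 Asymptotic properties over the whole tuning space

In this section $\Theta$ is an interval and $f_\theta(x)\propto h_0(x)e^{\vartheta(\theta)x}$. The function $\vartheta$ is three times continuously differentiable with $\vartheta'\ne0$. We assume that $g=f_{\theta_0}$ and that one of the following holds.

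**(G)** $g(x+1)/g(x)=q+O(1/x)$ for some $0<q<1$, as in the geometric and negative binomial models.

**(P)** $g(x+1)/g(x)\asymp1/(x+1)$, as in the Poisson model.

Here $\hat\theta_\tau$ is the global minimizer of $D_\tau(r_n,f_\theta)$. Lemma 2 shows that it coincides with the root in Theorem 1 with probability tending to one. Put
$$
t_n(\tau)=\sqrt n(\hat\theta_\tau-\theta_0)/\hat\Sigma_\tau^{1/2},\qquad k=k_n=\max\{x:ng(x)\ge1\}.
$$
Thus $k\sim\log n/\log(1/q)$ under (G), and $k\sim\log n/\log\log n$ under (P).

### 4.1 A fixed triplet

As $f\to0$ we have $f^AW_\tau(f)\sim w_\tau f^\gamma$ for a constant $w_\tau>0$, where
$$
\gamma=\gamma(\tau)=\begin{cases}1+\alpha,&\beta=0,\\ 2A,&\alpha=-1,\\ \min(2A,1+\alpha),&\text{otherwise.}\end{cases}
$$
Hence
$$
a_\tau(x)\sim w_\tau\vartheta'(\theta_0)\,x\,g(x)^{\gamma-1/2}\qquad(x\to\infty), \tag{1}
$$
and $V_\tau$ is finite exactly when $\gamma>1/2$. Put $C_\tau=w_\tau\vartheta'(\theta_0)/J_\tau$.

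**Theorem 2.** *Let $\tau$ be admissible.*

*(a) If $\gamma>1/2$, then $\sqrt n(\hat\theta_\tau-\theta_0)\Rightarrow N(0,\Sigma_\tau)$ and $t_n(\tau)\Rightarrow N(0,1)$.*

*(b) If $\gamma=1/2$, then $\sqrt{n/k^3}\,(\hat\theta_\tau-\theta_0)\Rightarrow N(0,C_\tau^2/3)$, and still $t_n(\tau)\Rightarrow N(0,1)$.*

*(c) If $\gamma<1/2$, no non-random centring and scaling gives a nondegenerate normal limit. Along any subsequence on which $ng(j_n)\to\mu\in(0,\infty)$ for some integers $j_n$,*
$$
\frac{n^\gamma}{j_n}(\hat\theta_\tau-\theta_0)\Rightarrow\frac{C_\tau}{A}\sum_{i\in\mathbb Z}(\mu q^i)^\gamma\Big\{\Big(\frac{\Pi_i}{\mu q^i}\Big)^A-1\Big\}, \tag{2}
$$
*where the $\Pi_i$ are independent Poisson variables with means $\mu q^i$. Under (P), the sum consists of the term $i=0$ alone, and $t_n(\tau)$ is not tight.*

*(d) If $\gamma<1/2$, then along subsequences with $ng(k)\to\infty$ and $ng(k+1)\to0$,*
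$$
\frac{\sqrt nJ_\tau}{|a_\tau(k)|}\Big(\hat\theta_\tau-\theta_0+\frac1{AJ_\tau}\sum_{x>k}g^Ac_{\tau,\theta_0}\Big)\Rightarrow N(0,1).
$$

Case (d) occurs only under (P). Every subsequence has a further subsequence of type (c) or (d), so the list is exhaustive. Table 1 shows that all three regimes occur on the grid of [1].

**Table 1.** The three regimes.

| $(\alpha,\lambda,\beta)$ | $\gamma$ | Scale of $\hat\theta_\tau-\theta_0$ | Limit |
|---|---|---|---|
| $(0.4,-1,-4)$ | $0.8$ | $n^{-1/2}$ | normal |
| $(0.25,-1,-4)$ | $0.5$ | $n^{-1/2}k^{3/2}$ | normal |
| $(0.1,-1,-4)$ | $0.2$ | $n^{-0.2}k$, along subsequences | the law (2) |

### 4.2 All triplets at once

If $\inf_K\gamma>1/2$, Theorem 1 gives $\sup_Kt_n^2\Rightarrow\sup_K\mathbb G^2/\Sigma_\tau$. The behaviour changes when $K$ reaches the surface $A=1/4$.

Let $K=[\alpha_0,\alpha_1]\times[\lambda_0,\lambda_1]\times[\beta_0,\beta_1]$, where sides may reduce to points. Assume
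$$
-\tfrac12<\alpha_0\le\alpha_1\le1,\qquad[\beta_0,\beta_1]\ne\{0\},\qquad0<A_0\le\tfrac14\le A_1,\qquad A_0<A_1 . \tag{3}
$$
Put
$$\nu=\sqrt3\,\mathbf 1\{A_1>\tfrac14\}+\mathbf 1\{A_0<\tfrac14\}.$$
Let $\Gamma(\alpha)=\mathbb G(\alpha,0,0)/\Sigma_{(\alpha,0,0)}^{1/2}$ be the standardized limit process of the minimum density power divergence estimators. Let $\mathcal A$ be the set of values of $\alpha$ on $K\cap\{A=1/4\}$. If $0\in[\beta_0,\beta_1]$, put $U_\pm=\max\{0,\max_{\mathcal A}(\pm\Gamma)\}$. Otherwise put $U_\pm=0$.

**Theorem 3.** *Assume (3), and under (P) assume also that $A_0=1/4$. Then for every real $y$,*
$$
P\Big(\sup_{\tau\in K}t_n^2(\tau)\le2\log\log\log n+y\Big)\longrightarrow
E\exp\Big\{-\frac{\nu}{4\pi}e^{-y/2}\big(e^{U_+^2/2}+e^{U_-^2/2}\big)\Big\}.
$$

The extra restriction under (P) cannot be dropped. The proof of Theorem 2(c) shows that for a single triplet with $\gamma<1/2$, $|t_n(\tau)|$ reaches order $k^{1/2-\gamma}$ along a subsequence, with probability bounded away from zero.

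**Corollary.** *If in addition $0\notin[\beta_0,\beta_1]$, the intervals*
$$\hat\theta_\tau\pm\big\{(2\log\log\log n+y)\hat\Sigma_\tau/n\big\}^{1/2},\qquad\tau\in K,$$
*cover $\theta_0$ simultaneously with limiting probability $\exp\{-\nu e^{-y/2}/(2\pi)\}$. The interval picked by any selection rule has at least this asymptotic coverage.*

For example, take the subfamily $\beta=-4$ singled out in [1], with $\alpha\in[1/4,1]$ and $\lambda\in[-1,1]$. The limit is $\exp\{-\sqrt3e^{-y/2}/(2\pi)\}$ for every Poisson and every geometric distribution.

## 5 Selection of tuning parameters

Let $p=1$. The Hong–Kim rule selects a minimizer $\hat\tau_{HK}$ of $\hat\Sigma_\tau$ over $K$. Given a pilot $\tilde\theta_n$, the Warwick–Jones rule selects a minimizer $\hat\tau_{WJ}$ of
$$n(\hat\theta_\tau-\tilde\theta_n)^2+\hat\Sigma_\tau .$$
We abbreviate the resulting estimates to $\hat\theta_{HK}$, $\hat\Sigma_{HK}$, $\hat\theta_{WJ}$ and $\hat\Sigma_{WJ}$. Let $I$ be the Fisher information at $\theta_0$.

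**Theorem 4.** *In (a) and (b), assume the setting of Section 4. The tuning set $K$ may contain triplets with infinite variance.*

*(a) If $K$ contains a power divergence $(0,\lambda,0)$, then*
$$
\sqrt n(\hat\theta_{HK}-\theta_0)=\frac1{I\sqrt n}\sum_{i=1}^nu_{\theta_0}(X_i)+o_P(1),\qquad\hat\Sigma_{HK}\to_P1/I .
$$

*(b) Suppose $K\supseteq\{0\}\times[-\frac34,\lambda']\times[\beta',0]$ for some $\lambda'>-\frac34$ and $\beta'<0$. Then for every root-$n$ consistent pilot,*
$$
\sqrt n(\hat\theta_{WJ}-\tilde\theta_n)\to_P0,\qquad\hat\Sigma_{WJ}\to_P1/I .
$$

*(c) In the general setting of Section 3, assume (C1)–(C3), let $K$ be convex, and let $\tilde\theta_n\to_P\theta_*$. Suppose that $\tau^*$ minimizes $\Sigma_\tau$ on $\{\tau\in K:\theta_\tau=\theta_*\}$, and that $\theta_\tau-\theta_*$ takes both signs in every neighbourhood of $\tau^*$ in $K$. Then $\sqrt n(\hat\theta_{WJ}-\tilde\theta_n)\to_P0$ and $\hat\Sigma_{WJ}\to_P\Sigma_{\tau^*}$.*

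At the model, the usual Wald interval therefore survives Hong–Kim selection. In case (b), suppose the pilot is asymptotically normal with efficiency $\mathcal E<1$. The Wald interval with critical value $z$ then has limiting coverage $2\Phi(z\sqrt{\mathcal E})-1$, which is below its nominal level. By induction, (b) also holds after any fixed number of steps of the iterated rule of [11].

## 6 Concluding remarks

The fixed-triplet normal limit extends uniformly over tuning sets on which (C1)–(C3) hold. In the standard count models, root-$n$ normality ends exactly at $\gamma=1/2$, and a search up to that boundary inflates the critical value to order $\sqrt{2\log\log\log n}$.

Theorems 2, 3 and 4(a)–(b) are proved at the model in one-parameter families. Theorems 3 and 4(b) are driven by a triple logarithm, so they should not be read as accurate approximations at ordinary sample sizes. We have not treated the iterated Warwick–Jones rule run to convergence.

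## Appendix: Proofs

Constants $c,C>0$ may change from line to line. All $O_P$ and $o_P$ terms are uniform over the tuning set, and $\sup_A$ is over $[A_0,A_1]$. Put $N_x=nr_n(x)$, $\mu_x=ng(x)$, $R_x=N_x/\mu_x$ and
$$
Y_x(A)=\sqrt{\mu_x}\,(R_x^A-1)/A,\qquad Q_x(A)=R_x^{2A-1}\mathbf 1\{N_x>0\}.
$$
Then
$$
S_\tau:=\sqrt n\,\Psi_\tau(\theta_\tau;r_n)=\sum_xa_\tau(x)Y_x(A). \tag{4}
$$

### A.1 Proof of Theorem 1

**Moment bounds.** For $b>0$, the binomial moments satisfy $E|R_x-1|^b\le C\mu_x^{-b/2}$ if $\mu_x\ge1$, and $EN_x^b\le C\mu_x$ if $\mu_x<1$. For $v\ge0$,
$$|(v^A-1)/A-(v-1)|\le C\big(|v-1|^2+|v-1|^{A_1+2}\big).$$
Let $\mu_x\ge1$. On $\{R_x\ge1/2\}$ we have $|Q_x-1|\le C(|R_x-1|+|R_x-1|^{2A_1+1})$. The complementary event has probability at most $C\mu_x^{-2}$, and on it $Q_x\le\mu_x$. Therefore
$$
E\sup_A\big\{|Y_x(A)-Y_x(1)|+|Q_x(A)-1|\big\}\le C\mu_x^{-1/2}\qquad(\mu_x\ge1). \tag{5}
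$$
If $\mu_x<1$, then $|R_x^A-1|^{b_1}\le1+R_x$, $Q_x^{b_2/2}\le R_x$ and $|Y_x|\le C(1+N_x^{A_1}\mu_x^{-1/b_2})$. Together with (5), this gives for all $x$ and $n$
$$
E\sup_A|R_x^A-1|^{b_1}\le C\min(1,\mu_x^{-b_1/2}),\qquad E\sup_A\big\{|Y_x|^{b_2}+Q_x^{b_2/2}\big\}\le C. \tag{6}
$$

We use the following *truncation principle*. If $0<b\le1$, $E|\xi_{n,x}|^b\le C$ and $\sum_xv_x^b<\infty$, then
$$E\Big(\sum_{x>j}v_x|\xi_{n,x}|\Big)^b\le C\sum_{x>j}v_x^b .$$
Such tails are negligible as $j\to\infty$, uniformly in $n$.

**Consistency.** For each $x$, $R_x\to_P1$. By (6), (C2) and truncation, $\Psi_\tau(\theta;r_n)$ and $J_\tau(\theta;r_n)$ converge in probability, uniformly on $\mathcal K$, to their values at $g$.

Choose $\delta$ so that the eigenvalues of $J_\tau(\theta;g)$ exceed $2c$ on $\mathcal K$. With probability tending to one, every map $-\Psi_\tau(\cdot\,;r_n)$ is strongly monotone with constant $c$ on its ball, and $|\Psi_\tau(\theta_\tau;r_n)|<c\delta$. It then points outward on the boundary of the ball, so it has a zero, which is unique by monotonicity. Uniqueness and compactness give continuity in $\tau$. The integral form of the mean value theorem gives
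$$
\hat\theta_\tau-\theta_\tau=\{J_\tau^{-1}+o_P(1)\}\Psi_\tau(\theta_\tau;r_n)=o_P(1).
$$

**Weak convergence.** By (5) and the multinomial central limit theorem, $(Y_x(A))_{x\le j}$ converges in law to $(z_x^\circ)_{x\le j}$, uniformly in $A$. By (6) and (C3), truncation applies to (4) and to the series defining $\mathbb G$. This proves convergence in $C(K,\mathbb R^p)$.

The first sum in $V_\tau(\theta;r_n)$ is $\sum_x(g^{A-1/2}c_{\tau,\theta})^{\otimes2}Q_x$. Truncation with $b=b_2/2$ shows that it converges uniformly on $\mathcal K$. The second sum is covered by (C2). The limits are continuous, so $\hat\Sigma_\tau$ is uniformly consistent. ∎

### A.2 Two lemmas for count models

We now work in the setting of Section 4. Replacing $\theta$ by $-\theta$ if necessary, assume $\vartheta'>0$. Write $u(x)=u_{\theta_0}(x)=\vartheta'(\theta_0)(x-\bar x)$, where $\bar x>0$ is the mean of $g$.

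For some $q_1<1$ we have $g(x')\le Cq_1^{x'-x}g(x)$ whenever $x'\ge x$. Hence every positive power of $g$ is summable, and for $b,M>0$,
$$
\sum_{\mu_x\le M}\mu_x^b\le C_bM^b,\qquad\sum_{\mu_x\ge M}\mu_x^{-b}\le C_bM^{-b}. \tag{7}
$$
Since $g$ is eventually decreasing, for large $n$ we have $\mu_x\ge1$ exactly when $x\le k$.

**Lemma 1.** *(i) Uniformly over occupied cells, $|\log R_x|$ and $1/\mu_x$ are $O_P(1)$. Uniformly over empty cells, $\mu_x=O_P(1)$. The first empty cell and the last occupied cell are $k+O_P(1)$.*

*(ii) For each $n$, the sample and $(z_x)$ can be coupled so that $Y_x(A)=z_x^\circ+o_P(1)$ for each fixed $x$, and so that the following holds for each fixed $b\in(0,1/2)$. Uniformly over $\rho>0$ and weights with $|w(x)|\le\rho\max(1,\mu_x^{-b})$,*
$$
\sum_xwY_x=\sum_{x\le k}wz_x+O_P(\rho),\qquad\sum_xw^2Q_x=\sum_{x\le k}w^2+O_P(\rho^2).
$$

*Proof.* (i) By (7) and the inequalities of Chebyshev and Markov, the following hold together with probability at least $1-C/M$:

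- $|R_x-1|\le1/2$ in all cells with $\mu_x\ge M$;
- all cells with $\mu_x\le1/M$ are empty;
- the cells with $\mu_x<M$ contain at most $M^2$ observations in total.

Cells with $1/M<\mu_x<M$ lie within $C\log M$ of $k$. These facts give (i).

(ii) Extend the sample to an infinite sequence, and let $\Pi$ be an independent Poisson$(n)$ variable. The cell counts $\Pi_x$ of the first $\Pi$ observations are independent Poisson$(\mu_x)$ variables, and $E|N_x-\Pi_x|\le g(x)\sqrt n$.

For $x\le k$, $\Pi_x$ is a sum of $\lceil\mu_x\rceil$ identically distributed independent Poisson variables with mean in $[1/2,1]$. The mean central limit theorem [19] bounds the Wasserstein-1 distance of a standardized independent sum from $N(0,1)$ by a constant times its Lyapunov ratio. We can therefore choose independent $z_x$ with
$$E\big|(\Pi_x-\mu_x)/\sqrt{\mu_x}-z_x\big|\le C\mu_x^{-1/2}\qquad(x\le k).$$
By (5) and (7),
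$$
E\sum_{x\le k}\sup_A\big(|Y_x-z_x|+|Q_x-1|\big)\le C\sum_{x\le k}\big(\mu_x^{-1/2}+\sqrt{g(x)}\big)\le C .
$$
By (i), the occupied cells beyond $k$ contribute $O_P(\rho)$ and $O_P(\rho^2)$ to the two sums. The empty cells beyond $k$ contribute at most $C\rho\sum_{x>k}\mu_x^{1/2-b}\le C\rho$ to the first sum, and nothing to the second.

Finally, for fixed $x$,
$$(N_x-\Pi_x)/\sqrt{\mu_x}=-\sqrt{g(x)}\,(\Pi-n)/\sqrt n+o_P(1),$$
and $(\Pi-n)/\sqrt n=\sum_{x'}\sqrt{g(x')}z_{x'}+o_P(1)$. Hence $Y_x(A)=z_x^\circ+o_P(1)$. ∎

On occupied cells put $\xi=r_n^{A-1}c_{\tau,\theta_0}$. Write $\bar\xi=\sum r_n\xi$ and $\|v\|^2=\sum r_nv^2$. Then
$$
V_n:=V_\tau(\theta_0;r_n)=\|\xi-\bar\xi\|^2,\qquad\|\xi\|^2=\sum_xa_\tau^2Q_x .
$$
The function $\xi$ is negative at $0$ and positive at any fixed $x_1>\bar x$. Thus $V_n\ge\min\{r_n(0),r_n(x_1)\}\bar\xi^2$, and with probability tending to one
$$
V_n\le\sum_xa_\tau^2Q_x\le CV_n\quad\text{on }K. \tag{8}
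$$

**Lemma 2.** *Every tuning set satisfies (C1) and (C2) with $\theta_\tau=\theta_0$. It satisfies (C3) if $\gamma_K:=\inf_K\gamma>1/2$. With probability tending to one, the root in Theorem 1 is the unique global minimizer for all $\tau\in K$. For some $\epsilon>0$,*
$$
\sqrt n(\hat\theta_\tau-\theta_0)=\{1+O_P(n^{-\epsilon})\}\frac{S_\tau}{J_\tau},\qquad\hat\Sigma_\tau=\{1+O_P(n^{-\epsilon})\}\frac{V_n}{J_\tau^2}. \tag{9}
$$

*Proof.* We have $|f^jW_\tau^{(j)}(f)|\le CW_\tau(f)$ for $j\le2$. Hence, for $|\theta-\theta_0|\le\delta$ and $j\le2$,
$$
|\partial_\theta^jc_{\tau,\theta}(x)|\le C(1+x)^{j+1}e^{C|\theta-\theta_0|x}W_\tau(g(x)),\qquad g^AW_\tau(g)\le Cg^{\gamma_K}. \tag{10}
$$
For small $\delta$, the polynomial and exponential factors are absorbed by an arbitrarily small power of $g$. This gives (C2), and (C3) when $\gamma_K>1/2$. Also $J_\tau=\sum g^AW_\tau(g)u^2$ is positive and continuous, which gives (C1).

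*Global minimum.* On $(0,1]$ we have $\psi''(t)\le Ct^{\gamma_K/A-2}$. Therefore $d_\tau(r_n(x),g(x))\le Cg(x)^{\gamma_K}(1+R_x^C)$, and truncation gives $\sup_KD_\tau(r_n,g)\to_P0$.

On the other hand, $D_\tau(r_n,f_\theta)\ge d_\tau(r_n(0),f_\theta(0))$. The map $\theta\mapsto f_\theta(0)$ is strictly monotone, and $d_\tau(h,f)$ increases as $f$ moves away from $h$. So with probability tending to one, $D_\tau(r_n,f_\theta)\ge c$ for all $\tau\in K$ and $|\theta-\theta_0|\ge\delta$. On the remaining interval the divergence is strictly convex, so the root is the global minimizer.

*Rates.* For $0<\eta\le1$, the first bound in (6) is at most $C\mu_x^{-\eta b_1/2}$. Hence
$$
\sum_xg(x)^\eta\sup_A|R_x^A-1|=O_P(n^{-\eta/2}). \tag{11}
$$
By (10) and (11), $\hat\theta_\tau-\theta_0=O_P(n^{-\epsilon})$, and $J_\tau(\theta;r_n)=J_\tau+O_P(n^{-\epsilon})$ for $\theta$ between $\theta_0$ and $\hat\theta_\tau$. This gives the first part of (9).

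All occupied cells have $x=O_P(\log n)$. Since a standard deviation is a seminorm, (10) gives
$$
\big|V_\tau(\hat\theta_\tau;r_n)^{1/2}-V_n^{1/2}\big|\le O_P(n^{-\epsilon}\log n)\,\big\|(1+x)r_n^{A-1}W_\tau(g)\big\| .
$$
We have $1+x\le C|u(x)|$ except possibly at $x=\bar x$, and that cell contributes no more than a multiple of the cell $x=0$. The last norm is therefore $O_P(\|\xi\|)$, which is $O_P(V_n^{1/2})$ by (8). Decreasing $\epsilon$ completes the proof. ∎

Note that (10) and (11) also give $\bar\xi=O_P(1)$.

### A.3 Proof of Theorem 2

Part (a) follows from Theorem 1 and Lemma 2.

(b) For $x>k$ and any $\eta>0$ we have $x/k\le C_\eta\mu_x^{-\eta}$. By (1), Lemma 1(ii) therefore applies to $w=a_\tau$ with $\rho=Ck$. It gives
$$
S_\tau=\sum_{x\le k}a_\tau z_x+O_P(k),\qquad V_n=\sum_{x\le k}a_\tau^2+O_P(k^2).
$$
Since $\sum_{x\le k}a_\tau^2\sim\{w_\tau\vartheta'(\theta_0)\}^2k^3/3$, both claims follow from (9).

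(c) By (1), the term $x=j_n+i$ of $n^{\gamma-1/2}S_\tau/j_n$ is, for fixed $i$,
$$
\{1+o(1)\}\,w_\tau\vartheta'(\theta_0)\,\mu_x^\gamma(R_x^A-1)/A .
$$
The terms with $i<-M$ have total expected absolute value at most $C\sum_{i<-M}\mu_{j_n+i}^{\gamma-1/2}$. The cells with $i>M$ are all empty outside an event of probability at most $\sum_{i>M}\mu_{j_n+i}$. When empty, they contribute at most $C\sum_{i>M}(1+i)\mu_{j_n+i}^\gamma$. All three bounds vanish as $M\to\infty$, uniformly in $n$.

Under (G), the counts with $|i|\le M$ converge jointly to the $\Pi_i$. The same bounds show that the series (2) converges almost surely. Under (P), the three bounds tend to zero already for $M=0$. With (9), this proves (2).

The limit has a nondegenerate discrete independent summand, so it is not normal, by Cramér's decomposition theorem. Subsequences of the required kind exist: take $n=\lceil1/g(j)\rceil$. The convergence of types theorem now excludes a normal limit along the full sequence.

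Under (P), the cell $j_n$ and all later cells are empty with probability tending to $e^{-\mu}$. On this event
$$|S_\tau|=|a_\tau(j_n)|\{\sqrt\mu/A+o_P(1)\},\qquad V_n=O_P\big(a_\tau(j_n-1)^2\big),$$
the latter by Lemma 1(i). Since $a_\tau(j_n)/a_\tau(j_n-1)\asymp j_n^{1/2-\gamma}$, the statistic $t_n(\tau)$ is not tight.

(d) We are in case (P). With probability tending to one, all cells beyond $k$ are empty, and their contribution to (4) is exactly the stated centring. Also $Y_k\Rightarrow N(0,1)$ and $E|\sum_{x<k}a_\tau Y_x|=o(|a_\tau(k)|)$. The standardized centring is $O(\sqrt{\mu_k})=O(\sqrt k)$, so the relative error in (9) is harmless. ∎

### A.4 Proof of Theorem 3

Put $L=\log\log\log n$, $m_0=e^{L^2}$ and $s=2A-\frac12$. Negative values of $s$ occur only under (G). Define
$$
w_s(x)=(x-\bar x)g(x)^s,\quad\rho_s=\max_{x\le k}|w_s(x)|,\quad\sigma_s^2=\sum_{x\le k}w_s^2(x),\quad Z_s=\frac1{\sigma_s}\sum_{x\le k}w_s(x)z_x .
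$$
Let $\bar\ell(m)=m\log(1/q)$ under (G) and $\bar\ell(m)=m\log(em)$ under (P). Define $m=m(s)\in[1,k]$ by $|s|\bar\ell(m)=1$, taking $m=1$ if $|s|\bar\ell(1)>1$ and $m=k$ if $|s|\bar\ell(k)<1$. This is the effective number of cells that carry the weight $w_s$.

Call $s$ *inner* if $m_0\le m(s)\le k/m_0$, and *outer* otherwise. Let $M_\pm$ be the maximum of $\pm Z_s$ over inner $s$.

**Lemma 3.** *(i) $c\le\rho_s\le Cm^{-1/2}\sigma_s$.*

*(ii) $Z_s=O_P(\sqrt L)$ uniformly in $s$, and $Z_s=O_P(\sqrt{\log L})$ uniformly over outer $s$.*

*(iii) For real $y_1,y_2$,*
$$
P\big(M_+\le\sqrt{2L+y_1},\ M_-\le\sqrt{2L+y_2}\big)\to\exp\Big\{-\frac\nu{4\pi}\big(e^{-y_1/2}+e^{-y_2/2}\big)\Big\},
$$
*and $(M_+^2-2L,\,M_-^2-2L)$ is asymptotically independent of $(U_+,U_-)$.*

*Proof.* **Step 1: the shape of the weights.** Interpolate $\ell=-\log g$ linearly, which extends $w_s$ to real arguments. Then $\ell'(v)=\log(1/q)+O(1/(1+v))$ under (G), and $\ell'(v)=\log(1+v)+O(1)$ under (P). For $0\le v\le k/m$ put
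$$
\phi_s(v)=\begin{cases}w_s(mv)/m,&s\ge0,\\ w_s(k-mv)/w_s(k),&s<0.\end{cases}
$$
Call a function $\phi$ a *profile* if $|\phi(v)|+|\phi'(v)|\le Ce^{-cv}$, with constants independent of $n$ and $s$.

For $s\ge0$ we have $\phi_s(v)=(v-\bar x/m)e^{-\Lambda(v)}$, with $\Lambda(v)=s\ell(mv)$. For $s<0$ we have $\phi_s(v)=\{1-mv/(k-\bar x)\}e^{-\Lambda(v)}$, with $\Lambda(v)=|s|\{\ell(k)-\ell(k-mv)\}$. In both cases
$$|\Lambda(0)|\le C,\qquad|\Lambda'(v)|\le C(1+v),\qquad\Lambda(v)\ge cv-C .$$
So $\phi_s$ is a profile. Moreover $\sum_{x\le k}\phi_s^2(x/m)\asymp m$. The lower bound comes from the terms $x\le m$ if $s\ge0$, and from $x\le m/2$ if $s<0$. Since $\rho_s\ge|w_s(0)|\ge c$, this proves (i).

For inner $s>0$, under either tail condition,
$$
\Lambda'(v)=1+O\Big(\frac{1+|\log(v+1/m)|}{\log m}\Big),\qquad\Lambda(0)=O(1/m),
$$
and $|v-\bar x/m|\le C(v+1/m)$. For inner $s<0$, we have $\Lambda'(v)=1+O(1/k)$ on $v\le k/(2m)$. Beyond that point, a profile is at most $Ce^{-cm_0/4}e^{-cv/2}$. Since $\log m\ge L^2$ and $m/k\le1/m_0$, it follows that for inner $s$
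$$
L^2(\phi_s-\phi_\pm)\ \text{is a profile},\qquad\phi_+(v)=ve^{-v},\quad\phi_-(v)=e^{-v}, \tag{12}
$$
where $\pm$ is the sign of $s$.

**Step 2: uniform bounds.** Write $z_x=\mathbb W(x+1)-\mathbb W(x)$ for a Brownian motion $\mathbb W$. For $s<0$, apply what follows to $z_k,\dots,z_0$ in reverse order. Summation by parts gives
$$
\sum_{x\le k}\phi(x/m)z_x=\phi(k/m)\mathbb W(k+1)-\int_0^{k/m}\phi'(v)\,\mathbb W(\lceil mv\rceil)\,dv. \tag{13}
$$
Put $H(v)=\log(e+|\log v|)$, so that $H(vv')\le H(v)+H(v')$. By the laws of the iterated logarithm at zero and at infinity, and by scaling,
$$\sup_{v>0}\frac{|\mathbb W(v)|}{\sqrt{vH(v/v_0)}}$$
is finite, with a law that does not depend on $v_0$. Taking $v_0=1$ and $v_0=k$ shows that (13) is
$$O_P\Big(\sqrt{m\min\{H(m),H(m/k)\}}\Big),$$
uniformly over profiles and over $1\le m\le k$. This proves (ii).

**Step 3: stationary approximation.** Let $s$ be inner. By (12) and Step 2, replacing $\phi_s$ by $\phi_\pm$, and $m^{-1}\sum\phi_s^2(x/m)$ by $\int_0^\infty\phi_\pm^2$, changes $Z_s$ by $O_P(L^{-3/2})$. We make three further changes in (13) divided by $\sqrt m$.

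- We remove the rounding. Since $|\mathbb W(\lceil v\rceil)-\mathbb W(v)|=O_P((1+v)^{1/4})$ uniformly in $v$, the cost is $O_P(m_0^{-1/4})$.
- We replace the Brownian increments after time $k/3$ by fresh ones, and extend the integral to infinity. By Step 2 and the decay of $\phi_\pm$, the cost is $O_P(\sqrt Le^{-cm_0})$.
- For $s>0$, we also replace the increments on $[0,L]$ by fresh ones. The cost is $O_P(\sqrt{L/m_0})$.

We obtain Brownian motions $\mathbb W_+$ and $\mathbb W_-$, independent of each other and of $\mathbb W|_{[0,L]}$, such that
$$
Z_s=\mathbb X_\pm(\log m)+O_P(L^{-3/2}),\qquad\mathbb X_\pm(h)=\frac{\int_0^\infty\phi_\pm(ve^{-h})\,d\mathbb W_\pm(v)}{\big(e^h\int_0^\infty\phi_\pm^2\big)^{1/2}} .
$$
Direct integration shows that $\mathbb X_+$ and $\mathbb X_-$ are stationary, with covariances $\operatorname{sech}^3(h/2)$ and $\operatorname{sech}(h/2)$.

We use the following result [20, Theorem 8.2.7 and Section 11.1]. Let $\mathbb X$ be a centred stationary Gaussian process whose covariance is $1-\lambda_2h^2/2+o(h^2)$ at zero and $o(1/\log h)$ at infinity. If $T\to\infty$ and $T\sqrt{\lambda_2}\,e^{-v_i^2/2}/(2\pi)\to\kappa_i$ for positive levels $v_1,v_2$, then
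$$P\big(-v_2\le\mathbb X\le v_1\text{ on }[0,T]\big)\to e^{-\kappa_1-\kappa_2}.$$

Here $\lambda_2=3/4$ for $\mathbb X_+$ and $\lambda_2=1/4$ for $\mathbb X_-$. On each side of $s=0$ that is present in $K$, $\log m$ sweeps an interval of length $\log k-2L^2\sim e^L$. This gives the limit in (iii). Finally, $U_\pm$ are fixed functionals of $\mathbb W$, so they are within $o_P(1)$ of functionals of $\mathbb W|_{[0,L]}$. This gives the asymptotic independence. ∎

**Reduction to the Gaussian sums.** By (9), it suffices to prove the theorem for $S_\tau/\sqrt{V_n}$. Decompose
$$
a_\tau=a^{(1)}+\zeta a^{(2)},\qquad a^{(1)}=(1+\alpha)ug^{\alpha+1/2},\quad a^{(2)}=e^{\beta g^A}w_s,\quad\zeta=A^2\beta^2\vartheta'(\theta_0).
$$
Correspondingly, $S_\tau=S_1+\zeta S_2$ and $V_n=V_{11}+2\zeta V_{12}+\zeta^2V_{22}$.

The quantities $S_1$ and $V_{11}$ belong to the triplet $(\alpha,\lambda,0)$, for which $\gamma=1+\alpha>1/2$. The weight $a^{(1)}$ does not depend on $\lambda$. By the proof of Theorem 1 and Lemma 1(ii), $V_{11}$ converges uniformly to a positive limit, and
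$$S_1/\sqrt{V_{11}}=\Gamma(\alpha)+o_P(1).$$

For $x>k$ we have $|w_s(x)|\le C\rho_s(x/k)(\mu_x/\mu_k)^s$. If $s<0$, then $\mu_k\le C$ by (G), and $s\ge2A_0-\frac12>-\frac12$. Lemma 1(ii) therefore applies to $w_s$ with $\rho=C\rho_s$, uniformly in $s$. In addition:

- $|e^{\beta g^A}-1|\le Cg^{A_0}$ and $|a^{(1)}|$ are summable, uniformly on $K$;
- $Q_x=O_P(1)$ and $w_s=O_P(\rho_s)$ on occupied cells;
- the sample means entering $V_{12}$ and $V_{22}$ are $O_P(1)$, by (11).

Hence
$$
S_2=\sigma_sZ_s+O_P(\rho_s),\qquad V_{22}=\sigma_s^2+O_P(\rho_s^2),\qquad V_{12}=O_P(\rho_s). \tag{14}
$$

**Outer values of $s$.** By Lemma 1(i), all cells up to $k-O_P(1)$ are occupied and have $1/Q_x=O_P(1)$. For fixed $j$ and $k-j\le x\le k$, we have $|w_s(x)|\le C_j|w_s(k-j)|$. Therefore $\sigma_s^2=O_P(\sum w_s^2Q_x)$.

The weights $a^{(1)}$ and $a^{(2)}$ have the same sign in every cell. So (8) gives $1+\zeta^2\sigma_s^2=O_P(V_n)$. By (14) and Lemma 3,
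$$|S_\tau|/\sqrt{V_n}=O_P(1+|Z_s|)=O_P(\sqrt{\log L})=o_P(\sqrt L).$$

**Inner values of $s$.** Define $\varphi\in[0,\pi/2)$ by $\tan\varphi=\zeta\sigma_s/\sqrt{V_{11}}$. By (14) and Lemma 3,
$$
\frac{S_\tau}{\sqrt{V_n}}=\frac{S_1}{\sqrt{V_{11}}}\cos\varphi+Z_s\sin\varphi+O_P\big(\sqrt{L/m_0}\big),\qquad\sigma_s\ge c\sqrt{m_0}.
$$
In the main terms only $\varphi$ depends on $\beta$. If $0\notin[\beta_0,\beta_1]$, then $\varphi=\pi/2-O_P(m_0^{-1/2})$ throughout. Otherwise $\varphi$ sweeps an interval $[0,\pi/2-O_P(m_0^{-1/2})]$ as $\beta$ varies. For $v\ge0$,
$$\max_{0\le\varphi\le\pi/2}(v'\cos\varphi+v\sin\varphi)=\{\max(v',0)^2+v^2\}^{1/2}.$$

Over inner $s$, $A\to1/4$ uniformly. The values of $\alpha$ available in $K$ for such an $A$ form an interval whose endpoints converge to those of $\mathcal A$. Maximizing over $\beta$, $\alpha$ and $s$ therefore gives
$$
\Big(\max_{\text{inner}}\ \pm S_\tau/\sqrt{V_n}\Big)^2=U_\pm^2+M_\pm^2+o_P(1).
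$$
These maxima are of order $\sqrt L$, so they dominate the outer values. Lemma 3(iii), applied conditionally on $U_\pm$ with $y_1=y-U_+^2$ and $y_2=y-U_-^2$, proves the theorem. The Corollary is the case $U_\pm=0$. ∎

### A.5 Proof of Theorem 4

**An empirical information identity.** In the setting of Section 4, put $e_\tau=(\xi-\bar\xi)/J_\tau-u/I$ on occupied cells. By (10) and (11), $\sum r_n\xi u=J_\tau+O_P(n^{-\epsilon})$. Also $\sum r_nu$ and $\sum r_nu^2-I$ are $O_P(n^{-1/2})$. Expanding the square gives
$$
\|e_\tau\|^2=V_n/J_\tau^2-1/I+O_P(n^{-\epsilon}). \tag{15}
$$
With (9), this shows that on every tuning set
$$
\inf_K\hat\Sigma_\tau\ge1/I-o_P(1). \tag{16}
$$

**(a)** At a triplet $(0,\lambda,0)$ we have $J_\tau=I$. There $V_n=I+O_P(n^{-\epsilon})$, by (5), (11) and Lemma 1(i). Hence $\hat\Sigma_{HK}\to_P1/I$, and (15) gives $\|e_\tau\|=O_P(n^{-\epsilon/2})$ at $\tau=\hat\tau_{HK}$. We evaluate (4) at this triplet.

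The occupied cells contribute
$$
\sum_{N_x>0}\big(\bar\xi+J_\tau u/I+J_\tau e_\tau\big)\sqrt g\,R_x^{1-A}Y_x(A).
$$
By Lemma 1(i), the part involving $e_\tau$ is $O_P(\|e_\tau\|\sum_{N_x>0}|Y_x|)=O_P(k\|e_\tau\|)=o_P(1)$. In the other two parts, Lemma 1(i) and truncation allow us to replace $\mathbf 1\{N_x>0\}R_x^{1-A}Y_x(A)$ by $Y_x(1)$. Since $\sum\sqrt g\,Y_x(1)=0$, they equal
$$\frac{J_\tau}{I\sqrt n}\sum_iu(X_i)+o_P(1).$$

Now let $x'$ be the cell just before the first empty one. The sequence $|a_\tau(x)|\sqrt{\mu_x}$ eventually decays geometrically, uniformly on $K$. So the empty cells contribute at most $C|a_\tau(x')|\sqrt{\mu_{x'}}$. By Lemma 1(i) and the tail conditions, $\mu_{x'}=O_P(k)$. Also
$$|a_\tau(x')|=O_P\big(\sqrt{r_n(x')}\,|\xi(x')|\big)=O_P\big(\|e_\tau\|+k^{3/2}n^{-1/2}\big).$$
The contribution of the empty cells is thus $o_P(1)$, and (9) proves (a).

**(b)** Apply Section A.4 to the box $\{0\}\times[-\frac34,\lambda']\times[\beta',0]$. By Lemma 3(iii), there are random inner values $s_\pm$ with $Z_{s_\pm}=\pm\{1+o_P(1)\}\sqrt{2L}$.

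Form a path in the box from three segments. At each of $s_+$ and $s_-$, let $\beta$ move away from $0$ until $\zeta\sigma_s=L^{-1/4}$. Join these two segments along $\beta=0$.

On this path $\beta\to0$ uniformly, so $J_\tau\to I$. By (14), $V_n=I+o_P(1)$ on the path, and therefore $\hat\Sigma_\tau=1/I+o_P(1)$. At its two ends, (9) and (14) give
$$\sqrt n(\hat\theta_\tau-\theta_0)=\pm\{1+o_P(1)\}\sqrt2\,L^{1/4}/I .$$
Since $\sqrt n(\tilde\theta_n-\theta_0)=O_P(1)$, with probability tending to one the intermediate value theorem gives a triplet on the path with $\hat\theta_\tau=\tilde\theta_n$. Consequently
$$
n(\hat\theta_{WJ}-\tilde\theta_n)^2+\hat\Sigma_{WJ}\le1/I+o_P(1).
$$
Together with (16), this proves (b).

**(c)** In any convex neighbourhood of $\tau^*$ in $K$, choose two triplets at which $\theta_\tau-\theta_*$ has opposite signs. By Theorem 1, with probability tending to one the segment joining them contains a triplet with $\hat\theta_\tau=\tilde\theta_n$. Since $\Sigma_\tau$ is continuous and the neighbourhood is arbitrary,
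$$
n(\hat\theta_{WJ}-\tilde\theta_n)^2+\hat\Sigma_{WJ}\le\Sigma_{\tau^*}+o_P(1).
$$
In particular $\theta_{\hat\tau_{WJ}}\to_P\theta_*$. By compactness, the distance from $\hat\tau_{WJ}$ to $\{\tau:\theta_\tau=\theta_*\}$ tends to zero in probability. Hence $\hat\Sigma_{WJ}\ge\Sigma_{\tau^*}-o_P(1)$, and both claims follow. ∎
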